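# Randomized acceleration of the selection technique, with linear memory, for the multiple-sets split feasibility problem in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The gradient method with selection technique uses at each step only the farthest set in the domain and the farthest set in the range. It stores a fixed number of vectors, but it can need order $\varepsilon^{-2}$ selections to reach residual $\varepsilon$, even in the plane. We present a randomized method that uses the same information and also stores a fixed number of vectors. For a consistent problem in $\mathbb R^d$ in which one domain set is bounded, it needs $O(d+\sqrt d/\varepsilon)$ selections in expectation, up to logarithmic factors and for fixed diameter and operator norm. The bound does not depend on the number of sets, and the operator norm need not be known. The method also minimizes a 1-Lipschitz convex function on $\mathbb R^d$ over the unit ball, with the same order of oracle calls and $O(d\ln(d/\varepsilon))$ bits of memory. Hence, when $d\le\varepsilon^{-a}$ for a fixed $a<2$, the complexity $\varepsilon^{-2}$ of the subgradient method is not optimal among randomized methods with linear memory.

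**KEYWORDS** Multiple-sets split feasibility problem; selection technique; acceleration; limited memory; oracle complexity

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J25; 90C25; 65K05; 68W20

## 1. Introduction

Split feasibility problems model inverse problems in which both an unknown and its linear image are constrained. Examples arise in image reconstruction and in radiation therapy planning [1–3]. Such problems can have many variables and very many constraints, which favours methods that store a few vectors and work with a few constraints at a time. This paper asks how fast such a method can be.

Let $H_1=\mathbb R^d$, let $H_2$ be a real Hilbert space, and let $A\colon H_1\to H_2$ be linear. Given nonempty closed convex sets $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$, the multiple-sets split feasibility problem (MSSFP) asks for a point of

$$\Omega=\Big\{x:\ x\in\bigcap_{i=1}^sC_i,\ \ Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1}$$

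We assume that $\Omega\ne\emptyset$, and we measure infeasibility by the residual

$$f(x)=\Big(\max_i\|x-P_{C_i}x\|^2+\max_j\|Ax-P_{Q_j}Ax\|^2\Big)^{1/2}.\tag{2}$$

Let $i(x)$ and $j(x)$ be the smallest indices attaining these maxima. Put

$$G(x)=\frac{(I-P_{C_{i(x)}})x+A^*(I-P_{Q_{j(x)}})Ax}{f(x)}\quad(x\notin\Omega),\qquad G(x)=0\quad(x\in\Omega).\tag{3}$$

We call one evaluation of $f$ and $G$ a *selection*, and we use it as the unit of cost. The farthest sets may be found by comparing all distances or, for a large structured family, by a subroutine.

Yao, Postolache and Zhu [4] proposed moving along $-G(x_n)$ with a self-adaptive stepsize. For linear inequalities, selecting the farthest set goes back to [5,6]. With Polyak's stepsize [7], the iteration reads

$$x_{n+1}=x_n-\lambda\frac{f(x_n)}{\|G(x_n)\|^2}\,G(x_n),\qquad 0<\lambda<2.\tag{4}$$

(The stepsize in [4] measures the range residual after applying $A^*$, and its analysis implicitly uses $\|A\|\le1$.) Put $L_A=(1+\|A\|^2)^{1/2}$. Started within distance $R$ of $\Omega$, iteration (4) reaches residual $\varepsilon$ after $O((L_AR/\varepsilon)^2)$ selections. For $\lambda=1$, two lines in the plane meeting at an angle of order $\varepsilon/R$ show that the exponent 2 is sharp.

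The known faster methods need more information or more memory. Smoothing the maxima [8] requires access to the individual sets. Bundle methods for piecewise smooth functions [9,10] store as many cuts as there are pieces, and their bounds grow with this number. Randomized smoothing [11] lowers the number of iterations, but still uses order $\varepsilon^{-2}$ subgradients. Cutting plane methods [12] need only $O(d\ln(d/\varepsilon))$ oracle calls, but they store order $d^2$ numbers. Their recursive version [13] reaches linear memory with a number of calls exponential in $d$.

The same difficulty occurs in general nonsmooth convex minimization. Woodworth and Srebro [14] asked whether the bound $\varepsilon^{-2}$ can be improved polynomially with nearly linear memory, outside very low dimensions. The complexity of cutting plane methods is known to be unattainable with such memory [15,16]. Moreover, suppose that an oracle returns an *arbitrary* hyperplane separating the query from a convex subset of the unit ball that contains a ball of radius $\varepsilon\ge e^{-d^{o(1)}}$. Blanchard [17] proved that a randomized method with fewer than $d^{1+\delta}$ bits, $0\le\delta\le1/4$, then needs $d^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ calls to find a feasible point. Without selection, the exponent 2 is therefore essentially optimal for linear memory.

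Our purpose is to show that selection lowers this exponent to 1. Up to logarithmic factors, our results are as follows.

- If some $C_i$ has diameter at most $R$ and $\varepsilon\le R$, a randomized method storing a fixed number of vectors reaches residual $\varepsilon$ after $O(d+\sqrt d\,L_AR/\varepsilon)$ selections in expectation (Theorem 3.2).
- If $\operatorname{dist}(x,\Omega)\le\kappa f(x)$ for all $x$, the same method needs $O((d+\sqrt d\,L_A\kappa)\ln(1/\varepsilon))$ selections in expectation (Theorem 3.2). The corresponding bound for (4) is $O(L_A^2\kappa^2\ln(1/\varepsilon))$.
- A 1-Lipschitz convex function on $\mathbb R^d$ can be minimized over the unit ball to accuracy $\varepsilon$, with probability at least $3/4$, using $O(d+\sqrt d/\varepsilon)$ oracle calls and $O(d)$ bits (Theorem 3.3). This answers the above question of [14] affirmatively for randomized algorithms.

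The method moves a particle along straight lines and changes its velocity at random collisions. The collision rule is one of the velocity jumps introduced for sampling by Monmarché, Rousset and Zitt [18], which extend the bouncy particle sampler [19,20]. Collision times are generated by thinning [21]. Frictionless motion has also been used to accelerate smooth minimization; see, for example, [22].

Our analysis needs neither smoothness nor convergence to equilibrium. A pointwise bound on the law of the particle shows that its speed stays of order $\sqrt d$, up to a logarithm. A discrete form of the classical virial identity then forces the residual to drop.

## 2. Preliminaries

We write $r_+=\max\{r,0\}$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants from now on.

Let $U\colon\mathbb R^d\to\mathbb R$ be convex. A *subgradient map* of $U$ is a single-valued map $g$ with $g(y)\in\partial U(y)$ for all $y$. By the monotonicity of $\partial U$,

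$$r\mapsto\langle g(y+rv),v\rangle\ \text{ is nondecreasing for all }y,v\in\mathbb R^d.\tag{5}$$

The residual (2) is the maximum of the convex functions $x\mapsto\operatorname{dist}((x,Ax),C_i\times Q_j)$. For $x\notin\Omega$, the vector $G(x)$ is the gradient of one that attains the maximum. Thus $f$ is convex and $L_A$-Lipschitz, and $G$ is a subgradient map of $f$.

Let $\gamma$ be the standard normal density on $\mathbb R$, and define

$$\Lambda(r)=\int_{\mathbb R}(r-\xi)_+\,\gamma(\xi)\,d\xi .$$

**Lemma 2.1:** *For all $r\in\mathbb R$,*

$$\Lambda(r)-\Lambda(-r)=r\qquad\text{and}\qquad\tfrac38+\tfrac r2\le\Lambda(r)\le r_++\tfrac12 .$$

**Proof:** By symmetry, $\Lambda(-r)=\int(\xi-r)_+\gamma(\xi)\,d\xi$, which gives the identity. For the inequalities, integrate

$$(r-\xi)\mathbf 1_{\{\xi<0\}}\le(r-\xi)_+\le r_++(-\xi)_+$$

and use $\Lambda(0)=(2\pi)^{-1/2}\in(3/8,1/2)$. ■

For $g,w\in\mathbb R^d$ and $\xi\in\mathbb R$, put

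$$q=\langle g,w\rangle-\xi,\qquad a=\frac{2q}{1+\|g\|^2}.\tag{6}$$

The next identity underlies the velocity jumps of [18].

**Lemma 2.2:** *For every $g\in\mathbb R^d$ and every Borel set $Y\subset\mathbb R^d$,*

$$\iint\mathbf 1_Y(w-ag)\,q_+\,\gamma(\xi)e^{-\|w\|^2/2}\,d\xi\,dw=\int_Y\Lambda(-\langle g,w\rangle)\,e^{-\|w\|^2/2}\,dw .$$

**Proof:** The map $(w,\xi)\mapsto(w-ag,\xi+a)$ is the reflection of $\mathbb R^{d+1}$ in the hyperplane orthogonal to $(g,-1)$. It preserves Lebesgue measure and $\|w\|^2+\xi^2$, and it changes $q$ into $-q$. After this substitution, the left side becomes

$$\iint\mathbf 1_Y(w)(-q)_+\gamma(\xi)e^{-\|w\|^2/2}\,d\xi\,dw .$$

Integrating in $\xi$ gives the right side. ■

**Lemma 2.3:** *Let $L>0$ and $f_L(u)=\inf_x\{f(x)+L\|u-x\|\}$. Then $f_L$ is convex and $L$-Lipschitz, and it vanishes on $\Omega$. If $\|G(u)\|\le L$, then $f_L(u)=f(u)$ and $G(u)\in\partial f_L(u)$.*

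**Proof:** The function $f_L$ is convex and is the greatest $L$-Lipschitz minorant of $f$ [23]. Hence $0\le f_L\le f$. If $\|G(u)\|\le L$, then $f(u)+\langle G(u),\cdot-u\rangle$ is an $L$-Lipschitz minorant of $f$. It therefore lies below $f_L$, and it equals $f$ at $u$. ■

We also use two standard facts from probability.

**Lemma 2.4:**

(i) *A nonnegative supermartingale starting at $1$ ever reaches the level $r>0$ with probability at most $1/r$.*

(ii) *Suppose that each trial in a sequence succeeds with conditional probability at least $p$, given the past. Then the expected number of trials made until the $j$th success, or until the sequence ends, is at most $j/p$.*

## 3. Main results

For an integer $N\ge2$, set

$$M=13\,d\ln N,\qquad B=3\sqrt M,\qquad h=N^{-3}.$$

We call $N$ *admissible* if it is a power of two and $N\ge100M$. In that case

$$N>10^4,\qquad M>100,\qquad\sqrt d\le B\le0.3\sqrt N.\tag{7}$$

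The cubes $Z(v)=v+[-h/2,h/2)^d$, with $v\in h\mathbb Z^d$, partition $\mathbb R^d$. We write $[w]=v$ when $w\in Z(v)$.

We first present a descent procedure for a convex $L$-Lipschitz function $\varphi\colon\mathbb R^d\to\mathbb R$ with a subgradient map $\varphi'$.

**Algorithm 3.1:** Let $x\in\mathbb R^d$, $\Delta>0$ and an admissible $N$ be given. Put

$$\tau=\frac{\Delta}{500LM},\qquad g(y)=\frac1L\,\varphi'(x+\tau y).$$

Start with position $y=0$, velocity $v=0$ and $b=1$. Perform at most $\lceil200N\ln N\rceil$ rounds of the following form.

(a) *Look ahead.* Evaluate $g(y+v/b)$. If $\langle g(y+v/b),v\rangle>b-1$, double $b$ and end the round.

(b) *Move.* Draw an integer $\nu\ge1$ with $\mathbb P(\nu=j)=hb(1-hb)^{j-1}$. If $\nu>1/(hb)$, replace $y$ by $y+v/b$ and end the round. Otherwise replace $y$ by $y+\nu hv$.

(c) *Test for a collision.* Evaluate $g=g(y)$ and draw $w$ uniformly from $Z(v)$. A collision occurs with probability $\Lambda(\langle g,w\rangle)/b$. If it does, draw $\xi$ from the density proportional to $(\langle g,w\rangle-\xi)_+\gamma(\xi)$ and set

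$$v\leftarrow[w-ag],\qquad b\leftarrow1,$$

with $a$ as in (6). If now $\|v\|>B$, stop.

**Remark 3.1:** The algorithm is well defined. The number $b$ is doubled only when $b<B+1$, so it is a power of two smaller than $2B+2\le\sqrt N$. In particular, $1/(hb)$ is an integer larger than 1. In (c), property (5) and the test in (a) give $\langle g,v\rangle\le b-1$. Since $\|g\|\le1$ and $\|w-v\|\le1/2$, Lemma 2.1 yields $\Lambda(\langle g,w\rangle)\le b$. Finally, $v\in h\mathbb Z^d$ and $y\in h^2\mathbb Z^d$ throughout.

**Theorem 3.1:** *Let $\varphi$ be convex and $L$-Lipschitz, and let $N$ be admissible. Suppose that some $z\in\mathbb R^d$ satisfies*

$$\varphi(z)\le\varphi(x)-\Delta\qquad\text{and}\qquad N\ge500\sqrt M\,\frac{L\|z-x\|}{\Delta}.\tag{8}$$

*Then, with probability at least $3/4$, Algorithm 3.1 evaluates $\varphi'$ at a point $u$ with $\varphi(u)\le\varphi(x)-\Delta/1000$.*

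**Proof:** Put

$$U(y)=\frac{\varphi(x+\tau y)-\varphi(x)}{L\tau},\qquad\bar z=\frac{z-x}{\tau}.$$

The function $U$ is convex and 1-Lipschitz, with subgradient map $g$. By (8),

$$U(0)=0,\qquad U(\bar z)\le-500M,\qquad\|\bar z\|\le\sqrt M\,N.\tag{9}$$

We must show that $g$ is evaluated at a point where $U\le-M/2$. We let the algorithm run without a limit on the number of rounds, and restore the limit in Step 5.

*Step 1. A Markov chain.* Cut every move into *ticks*, each of which adds $hv$ to the position. Let $y_k$ be the position after $k$ ticks, and let $v_k$ be the velocity after the possible collision at tick $k$. Thus

$$y_k=y_{k-1}+hv_{k-1}.$$

The variable $\nu$ can be generated by tossing, at each tick, a coin with success probability $hb$. The factors $hb$ and $1/b$ then multiply to $h$. Hence, given everything before tick $k$, a collision with data $(w,\xi)$ occurs at tick $k$ with density

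$$h^{1-d}\,\mathbf 1_{Z(v_{k-1})}(w)\,(\langle g(y_k),w\rangle-\xi)_+\,\gamma(\xi).\tag{10}$$

If there is no collision, then $v_k=v_{k-1}$. As (10) does not involve $b$, the pair $(y_k,v_k)$ is a Markov chain until the algorithm stops.

Let $k^*$ be the first $k$ for which

$$U(y_k)<-M,\qquad\text{or}\qquad\|v_k\|>B,\qquad\text{or}\qquad k=N/h .$$

For $k\le k^*$ we have $\|y_k\|\le BN$.

*Step 2. The speed stays bounded.* We show that

$$\mathbb P\big(\|v_{k^*}\|>B,\ U(y_{k^*})\ge-M\big)\le\tfrac1{16}.\tag{11}$$

Let $\rho_k(y,v)$ be the probability that the algorithm has not stopped at or before tick $k$ and that $(y_k,v_k)=(y,v)$. It vanishes when $\|v\|>B$. We claim that

$$\rho_k(y,v)\le(1+h/N)^k\,e^{-U(y)-\|v\|^2/2}.\tag{12}$$

This holds for $k=0$ because $U(0)=0$. Assume it for $k-1$. Fix $y$, and put

$$g=g(y),\qquad\Theta=(1+h/N)^{k-1}e^{-U(y)},\qquad\eta=hB^2 .$$

Convexity gives $U(y-hv)\ge U(y)-h\langle g,v\rangle$. So the probability of arriving at $y$ at tick $k$ with velocity $v$ satisfies

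$$\rho_{k-1}(y-hv,v)\le\Theta\,e^{h\langle g,v\rangle-\|v\|^2/2}.\tag{13}$$

If $\|v\|\le B$ and $w\in Z(v)$, then $\|w-v\|\le h\sqrt d/2$, and (7) gives

$$h|\langle g,v\rangle|\le\eta,\qquad\tfrac12\big|\|w\|^2-\|v\|^2\big|\le\eta.\tag{14}$$

For such $v$ and $w$, the right side of (13) is at most $\Theta e^{2\eta}e^{-\|w\|^2/2}$. Multiply by (10), sum over the incoming velocities, and apply Lemma 2.2. For every Borel set $Y$, this yields

$$\mathbb P\big(y_k=y,\ \text{collision at tick }k,\ w-ag\in Y\big)\le\Theta e^{2\eta}h^{1-d}\int_Y\Lambda(-\langle g,w\rangle)e^{-\|w\|^2/2}\,dw.\tag{15}$$

Now fix $v$ with $\|v\|\le B$, and let $\lambda_\pm$ be the mean of $\Lambda(\pm\langle g,w\rangle)$ over $w\in Z(v)$. By Lemma 2.1,

$$\lambda_+-\lambda_-=\langle g,v\rangle,\qquad0\le\lambda_\pm\le2B .$$

A particle arriving with velocity $v$ avoids a collision with probability $1-h\lambda_+$. Adding the contribution of collisions, given by (15) with $Y=Z(v)$, and using (13) and (14), we obtain

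$$\rho_k(y,v)\le\Theta e^{-\|v\|^2/2}\Big(e^{h\langle g,v\rangle}(1-h\lambda_+)+e^{3\eta}h\lambda_-\Big).$$

The first term in the parentheses satisfies

$$e^{h\langle g,v\rangle}(1-h\lambda_+)\le e^{-h\lambda_-}\le1-h\lambda_-+2h^2B^2 .$$

Since $e^{3\eta}\le1+4\eta$, the whole expression in parentheses is at most

$$1+2h^2B^2+8h^2B^3\le1+10h^2B^3\le1+h/N .$$

This proves (12).

Suppose that the event in (11) occurs with $k^*=k$ and $y_k=y$. Then $\Theta\le e^{1+M}$, and there is a collision at tick $k$ with $\|w-ag\|>B-1$. We have $\Lambda(-\langle g,w\rangle)\le1+\|w\|\le2e^{\|w\|^2/8}$ and $(B-1)^2\ge8M$. Therefore

$$\int_{\|w\|>B-1}\Lambda(-\langle g,w\rangle)e^{-\|w\|^2/2}\,dw\le2e^{-2M}\int_{\mathbb R^d}e^{-\|w\|^2/8}\,dw=2e^{-2M}(8\pi)^{d/2}.$$

There are $N/h$ values of $k$, and at most $(3N^{15/2})^d$ points $y\in h^2\mathbb Z^d$ with $\|y\|\le BN$. Summing (15) over these, we bound the probability in (11) by

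$$2e^2N\big(3\sqrt{8\pi}\,N^{21/2}\big)^de^{-M}\le15N^{1+11d-13d}\le\frac{15}N<\frac1{16}.$$

*Step 3. The collisions supply a steady impulse.* Let $m_k$ be the number of collisions up to and including tick $k$, and let $S_k$ be the sum of their coefficients $a$. At a collision we have $a\ge q>0$, because $\|g\|\le1$. Hence

$$qe^{1-8a}\le qe^{1-8q}\le\tfrac18 .$$

Put $\sigma_k=\langle g(y_k),v_{k-1}\rangle$. By (10) and the lower bound in Lemma 2.1, the conditional expectation of $\exp\{(m_k-m_{k-1})-8(S_k-S_{k-1})\}$, given the past, is at most

$$1+\frac h8-h\Big(\frac38+\frac{\sigma_k}2\Big)\le\exp\Big(-\frac h4-\frac{h\sigma_k}2\Big).$$

The position $y_k$ is determined by the past, and $h\sigma_k\ge U(y_k)-U(y_{k-1})$ by convexity. It follows that

$$\exp\Big(m_k-8S_k+\frac{hk}4+\frac{U(y_k)}2\Big),$$

stopped at $k^*$, is a supermartingale starting at 1. By Lemma 2.4(i), outside an event of probability at most $e^{-3}<1/16$,

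$$8S_k\ge m_k+\frac{hk}4-\frac M2-3\qquad\text{for all }k<k^*.\tag{16}$$

*Step 4. The function value must drop.* Assume (16), and put $W_k=\langle v_k,y_k-\bar z\rangle$. Then $W_0=0$ and

$$W_k-W_{k-1}=h\|v_{k-1}\|^2+\langle v_k-v_{k-1},y_k-\bar z\rangle .$$

Let $k<k^*$. By (9),

$$\|y_k-\bar z\|\le4\sqrt M\,N,\qquad\langle g(y_k),y_k-\bar z\rangle\ge U(y_k)-U(\bar z)\ge400M .$$

At a collision, $v_k-v_{k-1}$ differs from $-ag(y_k)$ by a vector of norm at most $h\sqrt d$. This rounding error contributes at most $4h\sqrt{dM}\,N\le1$ to $W_k-W_{k-1}$. Consequently,

$$W_k\le9Mhk-400MS_k+m_k .$$

Inserting (16) and using $M>100$, we get

$$W_k\le27M^2-3Mhk-49Mm_k\qquad(k<k^*).\tag{17}$$

We draw two conclusions. First, $|W_k|\le B\cdot4\sqrt M\,N=12MN$, so (17) and $M\le N/100$ give

$$m_k<N/3\qquad(k<k^*).\tag{18}$$

Second, we have

$$\|y_{k+1}-\bar z\|^2=\|y_k-\bar z\|^2+2hW_k+h^2\|v_k\|^2 .$$

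If $k^*=N/h$, summing this over $k<k^*$ and using (9) and (17) would give

$$0\le MN^2+54M^2N-3MN(N-h)+9MNh\le-1.46\,MN^2+12MNh<0 .$$

Hence $k^*<N/h$.

Combining this with (11), we see that with probability at least $7/8$ we have (18), $k^*<N/h$ and $U(y_{k^*})<-M$. The round containing tick $k^*$ evaluates $g$, in (a), at a point within distance $B$ of $y_{k^*}$. At that point,

$$U<-M+B\le-M/2 .$$

*Step 5. Counting the rounds.* The collisions divide the rounds into consecutive *flights*. During a flight, $v$ is constant and $b$ does not decrease. Let $X$ be the number of rounds that belong to the first $N$ flights and begin before $N/h$ ticks are completed. On the event found in Step 4, the round containing tick $k^*$ is among the first $X$ rounds.

Call a round *moving* if it reaches (b), and *long* if in addition $\nu>1/(hb)$. A moving round is long with probability $(1-hb)^{1/(hb)}\in[1/4,1/2]$. A long round with $b=1$ takes $1/h$ ticks. By Lemma 2.4(ii), moving rounds with $b=1$ contribute at most $4N$ to $\mathbb EX$.

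Now fix a flight and a value $b\ge2$. If this value occurs, it is produced by one doubling round, at a position $\bar y$ with

$$\langle g(\bar y+2v/b),v\rangle>b/2-1 .$$

After two long rounds with this value of $b$, the particle has reached or passed $\bar y+2v/b$. This takes at most 8 moving rounds in expectation. From then on, (5) and Lemma 2.1 show that each test (c) produces a collision with probability at least

$$\frac1b\Big(\frac38+\frac{b/2-1}2\Big)\ge\frac3{16}.$$

So each further moving round ends the flight with probability at least $3/32$, and there are at most 11 such rounds in expectation.

Each flight and each value $b\ge2$ therefore account for at most 20 rounds in expectation. Since $b<\sqrt N$, there are at most $\ln N$ such values. Thus

$$\mathbb EX\le4N+20N\ln N\le21N\ln N .$$

By Markov's inequality, $\mathbb P(X>200N\ln N)<1/8$. Hence the required point is evaluated within the allowed number of rounds with probability at least $3/4$. This completes the proof. ■

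**Remark 3.2:** For $K\ge0$, let $N(K)$ be the least admissible $N$ with $N\ge500\sqrt M\,K$. Every larger power of two is admissible and satisfies this inequality too, because $N/\ln N$ and $N/\sqrt{\ln N}$ are increasing for $N\ge3$. Since $M=13d\ln N$, we have $N(K)=O((d+\sqrt d\,K)\ln(2+d+K))$. Therefore

$$N(K)\ln N(K)=O\big((d+\sqrt d\,K)\ln^2(2+d+K)\big).\tag{19}$$

A run of Algorithm 3.1 makes at most two evaluations per round, hence $O(N\ln N)$ in total.

We now apply the procedure to MSSFP (1). Apart from the dimension, the next algorithm needs no constant of the problem.

**Algorithm 3.2:** Choose $x_1\in\mathbb R^d$ and set $L=1$. Given $x_n$, stop if $f(x_n)=0$. Otherwise run Algorithm 3.1 with

$$\varphi'=G,\qquad x=x_n,\qquad\Delta=f(x_n),$$

for each admissible $N$ in increasing order. Interrupt these runs as soon as a selection is made at a point $u$ of one of the following two kinds.

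(i) If $f(u)\le0.999f(x_n)$, set $x_{n+1}=u$.

(ii) If (i) fails and $\|G(u)\|>L$, double $L$ and begin the construction of $x_{n+1}$ again.

The algorithm stores a fixed number of vectors and scalars. Besides the selections themselves, it uses $O(d)$ operations per selection, counting a scalar function evaluation or a scalar random draw as one operation.

**Theorem 3.2:** *Suppose that $\Omega\neq\emptyset$ and that, for some $R,\kappa\ge0$,*

$$\operatorname{dist}(x,\Omega)\le R+\kappa f(x)\qquad\text{whenever }f(x)\le f(x_1).\tag{20}$$

*Let $0<\varepsilon<f(x_1)$ and $\ell=\ln(2+d+L_A(\kappa+R/\varepsilon))$. Then the expected number of selections made by Algorithm 3.2 until $f(x_n)\le\varepsilon$ is at most*

$$c\,\ell^2\left(\frac{\sqrt d\,L_AR}{\varepsilon}+\big(d+\sqrt d\,L_A\kappa\big)\ln\frac{2L_Af(x_1)}{\varepsilon}\right).\tag{21}$$

*If $R=0$, then almost surely $\{x_n\}$ terminates at, or converges to, a solution of MSSFP (1).*

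**Proof:** Since $\|G\|\le L_A$, we always have $1\le L<2L_A$. Call the sequence of runs with a fixed $x_n$ and a fixed $L$ an *attempt*. We first bound the cost of one attempt with $f(x_n)>\varepsilon$.

The first selection of a run is made at $x_n$. If $\|G(x_n)\|>L$, the attempt ends at once. Otherwise $f_L(x_n)=f(x_n)$ by Lemma 2.3. The same lemma allows us to choose a subgradient map of $f_L$ that equals $G$ wherever $\|G\|\le L$. Until it is interrupted, a run then coincides with Algorithm 3.1 for $\varphi=f_L$, and $f_L=f$ at every evaluated point with $\|G\|\le L$.

Apply Theorem 3.1 to $f_L$ with $z=P_\Omega x_n$, and put

$$K=L\big(R/f(x_n)+\kappa\big).$$

By (20), every run with $N\ge N(K)$ is interrupted with conditional probability at least $3/4$. The runs with $N<N(K)$ cost $O(N(K)\ln N(K))$ in total. The run with $N=2^jN(K)$ is reached with probability at most $4^{-j}$. By (19), the expected cost of the attempt, given the past, is thus at most

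$$c\,\ell^2\Big(d+\sqrt d\,L\big(R/f(x_n)+\kappa\big)\Big).\tag{22}$$

An attempt is either the first one at some $x_n$, or the one that immediately follows a doubling of $L$. Since $f(x_{n+1})\le0.999f(x_n)$, there are at most $1+1000\ln(f(x_1)/\varepsilon)$ attempts of the first kind, and the sum of $1/f(x_n)$ over them is at most $1000/\varepsilon$. There are at most $\log_2(2L_A)$ attempts of the second kind, and the sum of $L$ over them is at most $4L_A$. These bounds hold on every sample path. Summing (22) and taking expectations gives (21).

Finally, let $R=0$, and let $T_n$ be the number of selections used to construct $x_{n+1}$. Now $\ell$ does not depend on $\varepsilon$, so (22) gives $\sup_n\mathbb ET_n<\infty$. A point evaluated in the $j$th round of a run lies within $j\tau B\le jf(x_n)$ of $x_n$. Hence

$$\|x_{n+1}-x_n\|\le0.999^{\,n-1}f(x_1)\,T_n .$$

It follows that $\sum_n\|x_{n+1}-x_n\|<\infty$ almost surely. The last point, or the limit, is a zero of $f$ and so belongs to $\Omega$. This completes the proof. ■

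**Remark 3.3:** If some $C_i$ has diameter at most $R$, then (20) holds with $\kappa=1$. This can be arranged by adding to the family a ball known to meet $\Omega$. If all the sets are polyhedral, then (20) holds with $R=0$ and some $\kappa$, by Hoffman's error bound [24]. The proof also applies to infinite families, provided that the maxima in (2) are attained and ties are broken by a fixed rule.

Algorithm 3.1 keeps its state on a lattice, so its memory can be measured in bits. As in [14,15], we count the bits retained between consecutive oracle calls. Exact arithmetic and fresh random numbers may be used to form a query and to process its answer. In the next theorem, the optimal value need not be known.

**Theorem 3.3:** *Let $0<\varepsilon\le1/2$ and $\ell=\ln(d/\varepsilon)$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $\varphi\colon\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, normalized so that $|\varphi(0)|\le1$. Suppose that an oracle returns $\varphi(u)$ and $\varphi'(u)$, where $\varphi'$ is a fixed subgradient map. There is a randomized algorithm that retains $O(d\ell)$ bits, makes*

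$$O\Big(\frac{\sqrt d}{\varepsilon}\,\ell^2+d\,\ell^4\Big)$$

*oracle calls, and with probability at least $3/4$ returns $\bar x\in\mathbb B$ such that $\varphi(\bar x)\le\min_{\mathbb B}\varphi+\varepsilon$.*

**Proof:** Put $\psi(x)=\varphi(x)+2(\|x\|-1)_+$. This function is convex and 3-Lipschitz, and one oracle call gives its value and a subgradient. Since $\psi(x)\ge\varphi(P_{\mathbb B}x)$, a minimizer $z$ of $\varphi$ over $\mathbb B$ minimizes $\psi$ over $\mathbb R^d$. Also $\psi(0)-\psi(z)\le1$. If $\psi(x)\le\psi(0)$, then $\|x\|\le2$, and hence $\|x-z\|\le3$.

Let $p=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=10^{-5}\varepsilon$. Start at $x=0$. In phase $k=1,\dots,p$, run Algorithm 3.1 for $\psi$ a total of $20000(p-k+1)$ times, with

$$L=3,\qquad\Delta=2^{-k},\qquad N=N(9\cdot2^k).$$

After each run, take an evaluated point with the least value of $\lfloor\psi/\delta\rfloor$, and round its coordinates to the nearest multiples of $\delta/d$. Replace $x$ by the rounded point if this lowers $\lfloor\psi(x)/\delta\rfloor$. After the last phase, return $\bar x=P_{\mathbb B}x$.

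The value $\psi(x)$ never increases. While $\psi(x)-\psi(z)>\Delta$, Theorem 3.1 applies. The two roundings lose at most $3\delta$, and $\Delta>\varepsilon/2$. So each run lowers $\psi(x)$ by at least $\Delta/2000$, with conditional probability at least $3/4$.

Suppose that the gap $\psi(x)-\psi(z)$ is at most $2\Delta$. By Lemma 2.4(ii), it falls to at most $\Delta$ after at most $8000/3$ runs in expectation. By Markov's inequality, a block of 20000 runs fails to achieve this with probability less than $1/7$. Hence the final gap exceeds $2^{-p}\le\varepsilon$ with probability at most

$$\sum_{k=1}^p7^{-(p-k+1)}<\tfrac14 .$$

By (19), the number of oracle calls is

$$O\Big(\sum_{k=1}^p(p-k+1)\big(d+\sqrt d\,2^k\big)\ell^2\Big)=O\Big(\frac{\sqrt d}\varepsilon\,\ell^2+d\,\ell^4\Big).$$

Between calls, the algorithm retains the integer vectors $(d/\delta)x$, $y/h^2$ and $v/h$. It also retains the lattice coordinates of the best point of the current run, two rounded function values and a fixed number of counters. All other parameters can be recomputed from $d$, $\varepsilon$ and the counters. We have $\|v\|\le B$ and $\|y\|\le B\lceil200N\ln N\rceil$, and $N$ is bounded by a polynomial in $d/\varepsilon$. So each of these $O(d)$ integers has $O(\ell)$ bits. This completes the proof. ■

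**Remark 3.4:** Suppose that finitely many half-spaces $\langle a_i,x\rangle\le\beta_i$, with $\|a_i\|=1$, contain a common ball of radius $\varepsilon$ inside $\mathbb B$. At an infeasible point, the farthest half-space gives the value and a subgradient of

$$\varphi(x)=\max_i\big(\langle a_i,x\rangle-\beta_i\big),$$

and $\min_{\mathbb B}\varphi\le-\varepsilon$. If $0$ is infeasible, then $0<\varphi(0)\le1$. The algorithm of Theorem 3.3 therefore queries or returns an exactly feasible point with probability at least $3/4$.

Take $\varepsilon=d^{-a}$ with a fixed $a>1/2$. Up to logarithms, the cost is $d^{a+1/2}$ selections. With the same memory and arbitrary separating hyperplanes, the bound of [17] requires $d^{2a-o(1)}$ calls. Our proof exploits selection in Step 2, where (13) needs all the directions to be subgradients of one convex function.

**Remark 3.5:** A polynomial dependence on $d$ cannot be avoided, whatever the memory. Let the domain sets be $\mathbb B$ and the half-spaces $\{x:\theta_ix_i\ge d^{-1/2}\}$, $i=1,\dots,d$, with unknown signs $\theta_i$. Let $A=0$ and $Q_1=\{0\}$. A point with residual at most $\varepsilon=1/(2\sqrt d)$ determines all the signs, while a selection at a given point has at most $2d+1$ possible outcomes.

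Averaging over the signs shows that any randomized method succeeding with probability $1/2$ needs at least $(d-1)/\log_2(2d+1)$ selections. Thus (21) is sharp up to logarithmic factors on this family.

## 4. Concluding remarks

We have shown that, in $\mathbb R^d$, the selection technique of [4] can be accelerated while storing only a fixed number of vectors. For a consistent problem with a domain set of diameter at most $R\ge\varepsilon$, put $K=L_AR/\varepsilon$. Up to logarithmic factors, the bound on the number of selections falls from $K^2$ to an expected $d+\sqrt d\,K$, for any number of sets. This is a polynomial gain when $d\le K^a$ for a fixed $a<2$. The same gain holds for Lipschitz convex minimization with linear memory.

The method is randomized and requires exact selection. Its constants were chosen for ease of proof and are far from practical. Convergence of the whole sequence is proved only when (20) holds with $R=0$. We do not know whether a deterministic method with linear memory can attain the same bound, or whether the exponent 1 of $K$ is optimal for such memory when $d$ is much smaller than $K^2$.
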